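\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}

\begin{document}

\title{The optimal learning rate of fROIPCA: A proof based on one test vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Online principal components analysis (PCA) revises its estimate of the principal components each time a data point arrives, often by a gradient step. Mitz and Shkolnisky showed that for low-rank data, the learning rate underlying their fROIPCA algorithm minimizes the error after one step. Their proof rests on the classical formula for the eigenvectors of a rank-one update. In this paper, we derive their result from a single inner product with a vector orthogonal to the new data point. The argument needs no eigenvector formula and no deflation, and it covers the error both before and after normalization. We also give a short proof of their companion result, that the optimal rates have an infinite sum and a finite sum of squares, and obtain it with probability one.
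\end{abstract}

\section{Introduction}

Principal components analysis (PCA) describes centred data $x_1,\ldots,x_n \in \mathbb{R}^d$ by the $m$ leading eigenvectors of $\sum_{j} x_jx_j^T$. An online algorithm keeps estimates of these eigenvectors and corrects them after every data point, without returning to the earlier ones; see~\cite{cardot} for a survey.

Two families of online algorithms concern us here. The first consists of gradient methods, such as Oja's rule~\cite{oja} and the generalized Hebbian algorithm (GHA)~\cite{sanger}. Their steps are cheap, but depend on a learning rate. The second family treats a new data point as a rank-one update of a symmetric matrix. The eigenpairs of such an update were described by Bunch, Nielsen and Sorensen~\cite{bunch}, whose formulas were adapted to a partially known spectrum in~\cite{partial}.

Several works connect the two families. Balzano and Wright~\cite{grouse} showed that a variant of the incremental singular value decomposition coincides with the gradient method GROUSE at a particular step size, and Balzano~\cite{balzano} related GROUSE to Oja's rule. A step size for GROUSE that maximizes the one-step progress in subspace estimation from noiseless data was studied in~\cite{zhang}.

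The work closest to ours is that of Mitz and Shkolnisky~\cite{roipca}. Their main theorem~\cite[Proposition~3.2]{roipca} identifies the learning rate that brings a modified GHA step closest to the exact updated eigenvector, and their fROIPCA algorithm is built on this rate. The only earlier proof we know is theirs. It expands the updated eigenvector in a full eigenbasis by the formula of~\cite{bunch}, rescales the expansion, drops the terms that the step cannot produce, and sums the remaining ones. The formula is stated for simple eigenvalues and an update vector with no zero coordinate in the eigenbasis. Other cases go through the deflation procedure of~\cite{bunch}, and here the eigenvalue zero has multiplicity $d-m$.

In this paper, we prove the theorem without computing the updated eigenvector. As the learning rate varies, the step stays in a fixed plane. This plane contains a direction orthogonal to the new data point, and on that direction the old and new matrices agree. Testing the eigenvalue equation against it gives the optimal rate in one line, and the Cauchy--Schwarz inequality completes the proof. The view of the optimal step as an orthogonal projection is taken from~\cite{roipca}. That a rank-one update has no effect on a hyperplane is a classical observation, familiar from proofs of eigenvalue interlacing~\cite[Section~4.3]{horn}. Our contribution is to use this observation in place of the eigenvector formula.

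Section~\ref{sec:setting} fixes the notation and recalls the update rule. Section~\ref{sec:rate} states the main theorem and its asymptotic companion, and Section~\ref{sec:example} works through a small example. The two proofs, which are independent of each other, follow the summary.

\section{Rank-one updates and gradient steps} \label{sec:setting}

Let $X_n$ be the matrix with rows $x_1,\ldots,x_n$, and put $A_n = X_n^TX_n$, so that
\begin{equation} \label{eq:update}
A_{n+1} = A_n + x_{n+1}x_{n+1}^T .
\end{equation}
We write $t_1^n \geq \cdots \geq t_d^n$ for the eigenvalues of $A_n$, and $p_1^n,\ldots,p_d^n$ for any choice of corresponding orthonormal eigenvectors. The algorithm holds unit vectors $q_1^n,\ldots,q_m^n$ that estimate the first $m$ of them.

Fix $n$ and $1 \leq i \leq m$, and abbreviate
\begin{equation} \label{eq:notation}
x = x_{n+1}, \qquad q = q_i^n, \qquad a = \ip{q}{x}, \qquad r = x - \sum_{k=1}^m \ip{q_k^n}{x} q_k^n .
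\end{equation}
In this notation, the gradient step of~\cite{roipca} with learning rate $\eta$ reads
\begin{equation} \label{eq:step}
u(\eta) = q + \eta a r, \qquad q_i^{n+1} = \frac{u(\eta)}{\norm{u(\eta)}} .
\end{equation}
The GHA step differs only in that the sum defining $r$ stops at $k=i$. The fROIPCA algorithm is the step~\eqref{eq:step} with
\begin{equation} \label{eq:froipca}
\eta = \frac{1}{a^2} \cdot \frac{\lambda_i^{n+1} - \lambda_i^n}{\lambda_i^{n+1} - \mu},
\end{equation}
where $\lambda_i^n$ is its estimate of $t_i^n$, and the parameter $\mu$ stands in for the $d-m$ eigenvalues that are not tracked. For $\mu = 0$ and exact eigenvalues, the rate~\eqref{eq:froipca} becomes
\begin{equation} \label{eq:eta}
\eta_n^* = \frac{1}{\ip{q_i^n}{x_{n+1}}^2} \bigg( 1 - \frac{t_i^n}{t_i^{n+1}} \bigg).
\end{equation}

\section{The learning rate of fROIPCA} \label{sec:rate}

\subsection{Optimality after one step}

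Two conventions are implicit in~\cite{roipca}. First, $a \neq 0$, since otherwise~\eqref{eq:eta} is undefined and the step does not depend on $\eta$. Second, the sign of $p_i^{n+1}$ is aligned with $q$, that is,
\begin{equation*}
\alpha = \ip{p_i^{n+1}}{q} \geq 0 .
\end{equation*}
We adopt both. The error can be measured between unit vectors, as in the statement of~\cite[Proposition~3.2]{roipca}, or between vectors scaled to have coefficient $1$ along $q$, as in its proof. The following proposition is the theorem of Mitz and Shkolnisky under both readings.

\begin{proposition}[Optimal learning rate] \label{prop:main}
Suppose that $A_n$ has rank $m<d$ and that $q_k^n = p_k^n$ for $1 \leq k \leq m$. Then $\eta_n^*$ minimizes $\norm{p_i^{n+1} - q_i^{n+1}}$ over all $\eta \in \mathbb{R}$ in~\eqref{eq:step}. If $\alpha > 0$, it also minimizes the scaled error $\norm{\alpha^{-1}p_i^{n+1} - u(\eta)}$. If $\alpha>0$ and $r \neq 0$, it is the only minimizer of either error.
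\end{proposition}

We prove Proposition~\ref{prop:main} in Appendix~\ref{app:main}. The conditions for uniqueness cannot be dropped, because the error does not depend on $\eta$ when $\alpha=0$ or $r=0$.

\begin{remark} \label{rem:mu}
The proof applies to any positive semidefinite matrix of rank $m$. If $t_m^n > t_{m+1}^n = \cdots = t_d^n = \mu$, we may apply it to $A_n - \mu I$. This shifts the old and new eigenvalues by $-\mu$ and preserves the eigenvectors. The optimal rate is then~\eqref{eq:froipca} with exact eigenvalues, for this value of $\mu$.
\end{remark}

\subsection{Asymptotic behaviour}

The customary requirements on a learning rate in stochastic approximation are
\begin{equation} \label{eq:sums}
\sum_{n} \eta_n = \infty \qquad \text{and} \qquad \sum_{n} \eta_n^2 < \infty .
\end{equation}
According to~\cite[Proposition~3.3]{roipca}, the rate~\eqref{eq:eta} meets them with high probability. The argument there seeks to bound every term above and below by a multiple of $1/n$, using a perturbation expansion and the $\sqrt{n}$-consistency of the sample covariance. Neither tool is needed, because the increments $t_i^{n+1}-t_i^n$ telescope.

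\begin{proposition}[Sums of the optimal rates] \label{prop:sums}
Let $x_1,x_2,\ldots$ be i.i.d.\ with $\mathbb{E}\norm{x_1}^2 < \infty$, and let $q_i^1,q_i^2,\ldots$ be unit vectors, which may depend on the data. Then the following holds with probability one. If there are $n_0 \geq 1$ and $c>0$ such that $t_i^{n_0} > 0$ and $|\ip{q_i^n}{x_{n+1}}| \geq c$ for all $n \geq n_0$, then $(\eta_n^*)_{n \geq n_0}$ satisfies~\eqref{eq:sums}.
\end{proposition}

We prove Proposition~\ref{prop:sums} in Appendix~\ref{app:sums}. The existence of a covariance matrix and the lower bound $c$ are also assumed in~\cite{roipca}, and the condition $t_i^{n_0}>0$ only ensures that~\eqref{eq:eta} is defined. As in~\cite{roipca}, the statement concerns the rates, and does not assert that the iterates converge.

\section{A numerical example} \label{sec:example}

Take $d=3$, $m=2$, $i=1$, $A_n = \diag(4,3,0)$, $q=(1,0,0)^T$ and $x = (1,1,1)^T$. Then
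\begin{equation*}
A_{n+1} = \begin{pmatrix} 5&1&1 \\ 1&4&1 \\ 1&1&1 \end{pmatrix}, \qquad A_{n+1}w = 6w, \qquad w = \big(1,\tfrac23,\tfrac13\big)^T .
\end{equation*}
The eigenvalue $6$ is the largest, since the eigenvalues are nonnegative and sum to $10$. The step is $u(\eta) = (1,0,\eta)^T$, and its squared distance from $w$ is $\frac49 + (\eta - \frac13)^2$. The minimum is at $\eta_n^* = 1 - \frac46$, in agreement with Proposition~\ref{prop:main}.

The example also shows that optimality holds only among steps of the form~\eqref{eq:step}. The GHA step is $(1,\eta,\eta)^T$, whose squared distance from $w$ is $(\eta-\frac23)^2 + (\eta-\frac13)^2$. This is strictly smaller for $0<\eta<\frac43$. Hence the separate claim of~\cite[Proposition~3.1]{roipca}, that~\eqref{eq:step} is at least as accurate as GHA for every $\eta>0$, does not hold as stated. The optimal rate theorem does not depend on that claim.

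\section{Summary}

We derived the optimal learning rate of fROIPCA by testing the eigenvalue equation against one vector orthogonal to the new data point. This replaces the eigenvector formula for rank-one updates, treats repeated eigenvalues with no extra work, and accounts for the normalization of the step. We also obtained the conditions~\eqref{eq:sums} almost surely, for every component, from the law of large numbers and a telescoping sum.

\appendix

\section{Proof of Proposition~\ref{prop:main}} \label{app:main}

Write $A = A_n$, $t = t_i^n$, $t' = t_i^{n+1}$, $p = p_i^{n+1}$ and $u^* = u(\eta_n^*)$. The positive semidefinite matrix $A+xx^T$ has rank at least $m$, so $t'>0$. The vector $r$ is the orthogonal projection of $x$ onto the kernel of $A$. Thus $Ar=0$, $\ip{q}{r}=0$ and $\ip{x}{r} = \norm{r}^2$.

The test vector is
\begin{equation*}
v = \norm{r}^2 q - a r .
\end{equation*}
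It satisfies $\ip{x}{v} = 0$ and $Av = t\norm{r}^2 q$, and therefore
\begin{equation} \label{eq:key}
t' \big( \alpha \norm{r}^2 - a \ip{p}{r} \big) = t'\ip{p}{v} = \ip{p}{(A+xx^T)v} = \ip{p}{Av} = t \alpha \norm{r}^2 .
\end{equation}
By~\eqref{eq:eta}, this says that $\ip{p}{r} = \alpha \eta_n^* a \norm{r}^2 = \alpha\ip{u^*}{r}$. Since also $\ip{p}{q} = \alpha = \alpha \ip{u^*}{q}$, the vector $p - \alpha u^*$ is orthogonal to $q$ and $r$, and hence to every $u(\eta)$. By the Cauchy--Schwarz inequality,
\begin{equation} \label{eq:cs}
\norm{p - q_i^{n+1}}^2 = 2 - 2\alpha \frac{\ip{u^*}{u(\eta)}}{\norm{u(\eta)}} \geq 2 - 2\alpha \norm{u^*},
\end{equation}
with equality at $\eta = \eta_n^*$. For $\alpha>0$, the same orthogonality gives
\begin{equation} \label{eq:pyth}
\norm{\alpha^{-1}p - u(\eta)}^2 = \norm{\alpha^{-1}p - u^*}^2 + (\eta - \eta_n^*)^2 a^2 \norm{r}^2 ,
\end{equation}
so $\eta_n^*$ minimizes the scaled error too. If $\alpha>0$ and $r \neq 0$, then $u(\eta)$ is parallel to $u^*$ only for $\eta=\eta_n^*$, and the minimizer in both~\eqref{eq:cs} and~\eqref{eq:pyth} is unique. \qed

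\section{Proof of Proposition~\ref{prop:sums}} \label{app:sums}

We use two textbook results. By the strong law of large numbers~\cite[Section~2.4]{durrett}, averages of integrable i.i.d.\ variables converge almost surely to their mean. By Weyl's inequality~\cite[Section~4.3]{horn}, adding a symmetric matrix $E$ to a symmetric matrix changes its $i$-th largest eigenvalue by an amount between the smallest and largest eigenvalues of $E$.

Let $\ell$ be the $i$-th largest eigenvalue of $M = \mathbb{E}\,x_1x_1^T$. Almost surely all data points lie in the range of $M$, because $\mathbb{E}\ip{x_1}{z}^2 = 0$ for $z \in \ker M$. If $\ell = 0$, it follows that $t_i^n=0$ for all $n$, and there is nothing to prove. So let $\ell>0$, and write
\begin{equation*}
t_n = t_i^n, \qquad a_n = \ip{q_i^n}{x_{n+1}}, \qquad Y_n = \norm{x_{n+1}}^2, \qquad Z_n = Y_n \mathbf{1}_{\{Y_n > K\}},
\end{equation*}
where the constant $K>0$ is so large that $\mathbb{E}Z_1 \leq \ell/2$. By the strong law, almost surely $A_n/n \to M$, and so
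\begin{equation} \label{eq:lln}
\frac{t_n}{n} \to \ell, \qquad \text{and also} \qquad \frac1N \sum_{n<N} Z_n \to \mathbb{E}Z_1 \leq \frac{\ell}{2}.
\end{equation}
For $n \geq n_0$, the definition~\eqref{eq:eta} and Weyl's inequality applied to~\eqref{eq:update} give
\begin{equation} \label{eq:incr}
0 \leq a_n^2\, t_{n+1}\, \eta_n^* = t_{n+1} - t_n \leq Y_n .
\end{equation}

We treat the sum of squares by the truncation familiar from Kolmogorov's proof of the strong law. For $y \geq 0$,
\begin{equation*}
\sum_{n \geq 1} \min(1, y^2/n^2) \leq \int_0^\infty \min(1,y^2/s^2)\,ds = 2y .
\end{equation*}
The $Y_n$ are identically distributed, so $\sum_n \min(1,Y_n^2/n^2)$ has expectation at most $2\,\mathbb{E}Y_1$. It is thus finite almost surely, and then so is $\sum_n Y_n^2/n^2$. By~\eqref{eq:lln} and~\eqref{eq:incr}, we have $0 \leq \eta_n^* \leq Y_n/(c^2t_{n+1}) = O(Y_n/n)$, whence $\sum_n (\eta_n^*)^2 < \infty$.

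For the sum itself, we adapt the usual proof of the Abel--Dini theorem~\cite{knopp}. Since $a_n^2 \leq Y_n$, considering the cases $Y_n \leq K$ and $Y_n > K$ in~\eqref{eq:incr} shows that
\begin{equation*}
t_{n+1} - t_n \leq K t_{n+1} \eta_n^* + Z_n .
\end{equation*}
Fix $L \geq n_0$, sum over $L \leq n < N$, and divide by $t_N \geq t_{n+1}$ to obtain
\begin{equation*}
1 - \frac{t_L}{t_N} \leq K \sum_{n \geq L} \eta_n^* + \frac{1}{t_N}\sum_{n<N} Z_n .
\end{equation*}
Letting $N \to \infty$ and using~\eqref{eq:lln} yields $\sum_{n \geq L} \eta_n^* \geq 1/(2K)$. This holds for every $L \geq n_0$, so the series diverges. \qed

\begin{thebibliography}{99}

\bibitem{balzano}
L.~Balzano.
On the equivalence of Oja's algorithm and GROUSE.
In \emph{Proceedings of AISTATS}, PMLR 151:7014--7030, 2022.

\bibitem{grouse}
L.~Balzano and S.~J. Wright.
On GROUSE and incremental SVD.
arXiv:1307.5494, 2013.

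\bibitem{bunch}
J.~R. Bunch, C.~P. Nielsen, and D.~C. Sorensen.
Rank-one modification of the symmetric eigenproblem.
\emph{Numerische Mathematik}, 31:31--48, 1978.

\bibitem{cardot}
H.~Cardot and D.~Degras.
Online principal component analysis in high dimension: Which algorithm to choose?
\emph{International Statistical Review}, 86:29--50, 2018.

\bibitem{durrett}
R.~Durrett.
\emph{Probability: Theory and Examples}.
Cambridge University Press, fifth edition, 2019.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\bibitem{knopp}
K.~Knopp.
\emph{Theory and Application of Infinite Series}.
Dover, 1990.

\bibitem{partial}
R.~Mitz, N.~Sharon, and Y.~Shkolnisky.
Symmetric rank-one updates from partial spectrum with an application to out-of-sample extension.
arXiv:1710.02774, 2017.

\bibitem{roipca}
R.~Mitz and Y.~Shkolnisky.
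ROIPCA: An online memory-restricted PCA algorithm based on rank-one updates.
\emph{Information and Inference}, 12(4):iaad025, 2023.
Statements and numbering refer to the version at arXiv:1911.11049.

\bibitem{oja}
E.~Oja.
Simplified neuron model as a principal component analyzer.
\emph{Journal of Mathematical Biology}, 15:267--273, 1982.

\bibitem{sanger}
T.~D. Sanger.
Optimal unsupervised learning in a single-layer linear feedforward neural network.
\emph{Neural Networks}, 2:459--473, 1989.

\bibitem{zhang}
D.~Zhang and L.~Balzano.
Global convergence of a Grassmannian gradient descent algorithm for subspace estimation.
In \emph{Proceedings of AISTATS}, 2016. arXiv:1506.07405.

\end{thebibliography}

\end{document}
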